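\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ppml}{\mathsf{PPML}}
\newcommand{\bml}{\mathsf{BML}}
\newcommand{\fol}{\mathsf{FOL}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\arity}{\mathrm{arity}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\debt}{\mathrm{debt}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\rt}{{\ast}}
\newcommand{\IFF}{\quad\text{iff}\quad}

\title{A Short Proof of the van Benthem Theorem\\ for Path Predicate Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

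\begin{document}
\maketitle

\begin{abstract}
Path Predicate Modal Logic ($\ppml$) is a modal language whose atoms are relations of arbitrary arity, tested on the most recently visited states. Fervari, Figueira, Goren-Roig and Torres proved that, over the class of all structures, it is the fragment of first-order logic invariant under $\ppml$-bisimulation. We give a short, self-contained proof of their theorem, by eliminating quantifiers on a single tree. The proof uses no compactness, ultraproducts, saturation, games or characteristic formulas. It also shows that an invariant formula of quantifier rank $q$ has a $\ppml$ equivalent of modal depth at most $2^q-1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Query languages for graphs with data often need to compare the current node with nodes seen earlier. Path Predicate Modal Logic ($\ppml$) was proposed by Figueira and Goren-Roig~\cite{FG} as an abstract setting for such comparisons. It has the syntax of Basic Modal Logic ($\bml$), but its formulas are evaluated at sequences of states, and an atom of arity $r$ tests the last $r$ of them.

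The expressive power of $\ppml$ was determined by Fervari, Figueira, Goren-Roig and Torres~\cite{FFGT}, who extended van Benthem's theorem for $\bml$~\cite{vB}. They showed that a formula $\phi(x_1,\dots,x_n)$ of First-Order Logic ($\fol$), with $n\geq1$, is invariant under $\ppml$-bisimulation exactly when it is equivalent to the standard translation of a $\ppml$-formula of modal debt at most $n-1$. Here and below, invariance and equivalence refer to all structures, finite or infinite. Their proof follows the classical route~\cite{BRV}. It combines compactness, {\L}o\'s's theorem, the $\omega$-saturation of suitable ultrapowers, and a Hennessy--Milner theorem for saturated models.

For $\bml$, other routes are known. Andr\'eka, van Benthem and N\'emeti~\cite{ABN} observed that saturated models can be replaced by unravellings with duplicated nodes, which are compared in an Ehrenfeucht--Fra\"iss\'e game. The most elementary proof we know is Otto's~\cite{Otto}, which builds on work of Rosen~\cite{Rosen}, also covers finite structures, and was recently formalized in weak arithmetic~\cite{TY}. It establishes locality by a game argument, derives invariance under bounded bisimulation by unravelling, and then takes a disjunction of characteristic formulas for the finitely many bounded bisimulation classes. All these proofs first show that $\phi$ cannot separate two suitably equivalent models, and then need a second argument to obtain a modal formula.

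We instead rewrite $\phi$ directly. Unravel a structure into a tree in which every child comes in infinitely many copies, and let $p$ be the parent function. For a modally definable set $X$ of non-root nodes, and terms $t_i$ not containing $y$,
\[
\exists y\,\bigl(y\in X\land y\neq t_1\land\dots\land y\neq t_m\land\eta(p(y))\bigr)
\IFF
\exists z\,\bigl(z\in p[X]\land\eta(z)\bigr),
\]
because finitely many inequalities cannot exclude all the copies of a witness. Away from the root, the image $p[X]$ is defined by putting a diamond in front of the formula for $X$. Repeating this step moves a quantifier up the tree until it disappears.

Several ingredients are borrowed. Unravelling with duplication is used in~\cite{ABN}, the closest precedent for our argument, and by Janin and Walukiewicz~\cite{JW}, who translate monadic second-order logic into the $\mu$-calculus on such trees by means of automata. Unravellings for $\ppml$, and the reading of their relations as unary predicates, come from~\cite{FG}. Quantifier elimination for one unary function, such as the parent function of a forest, is a familiar tool in query evaluation~\cite{DO,DKT}. Our contribution is to combine these ideas so that a very simple elimination yields the whole characterization theorem. No result from the cited papers is assumed.

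\paragraph{Outline and Contributions.}
Sec.~\ref{sec:ppml} recalls the definitions of~\cite{FFGT} and reproves three routine facts from that paper. In Sec.~\ref{sec:qe} we construct the tree (Def.~\ref{def:tree}) and eliminate quantifiers on it (Prop.~\ref{prop:qe}). In Sec.~\ref{sec:char} we deduce the characterization theorem (Thm.~\ref{thm:main}) and read off a bound on modal depth (Cor.~\ref{cor:depth}). Sec.~\ref{sec:final} comments on the scope of the method.

\section{\texorpdfstring{$\ppml$}{PPML} and Basic Facts}\label{sec:ppml}

\subsection{Syntax and Semantics}

Fix a set $\sigma$ of relation symbols of positive arity, including a binary symbol $E$, and put $\bar\sigma:=\sigma\setminus\{E\}$. The size of $\sigma$ and the arities are unrestricted, and first-order formulas may use equality. A $\sigma$-structure $\A$ has a nonempty domain $A$, and $a\prec b$ means $(a,b)\in E^\A$. A \textbf{valuation} is an element $s$ of $A^+$, the set of nonempty finite sequences over $A$. Its length is $|s|$, its last entry is $\last(s)$, and for $r\leq|s|$ its suffix of length $r$ is $\last_r(s)$.

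The \textbf{$\ppml$-formulas} are given by $\psi::=\top\mid R\mid\neg\psi\mid\psi\land\psi\mid\Diamond\psi$, with $R\in\bar\sigma$, and $\bot$ stands for $\neg\top$. The Boolean connectives have their usual meaning, and
\[
\begin{array}{lcl}
\A,s\models R &\text{iff}& \arity(R)\leq|s|\text{ and }\last_{\arity(R)}(s)\in R^\A,\\[1mm]
\A,s\models\Diamond\psi &\text{iff}& \A,sa\models\psi\text{ for some $a$ with }\last(s)\prec a.
\end{array}
\]
The \textbf{modal depth} of a formula is its nesting depth of diamonds. Its \textbf{modal debt} is given by
\begin{gather*}
\debt(\top)=0,\qquad \debt(R)=\arity(R)-1,\qquad \debt(\neg\psi)=\debt(\psi),\\
\debt(\psi\land\psi')=\max\{\debt(\psi),\debt(\psi')\},\qquad
\debt(\Diamond\psi)=\max\{0,\debt(\psi)-1\}.
\end{gather*}

\begin{lemma}\label{lem:debt}
Let $n\geq1$. For every $\psi\in\ppml$ there is a formula of debt at most $n-1$, and of no greater modal depth, that agrees with $\psi$ on all valuations of length $n$ in all structures.
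\end{lemma}
\begin{proof}
By the recursion above, $\debt(\psi)$ is the maximum of $0$ and the numbers $\arity(R)-1-k$, one for each occurrence of a symbol $R$, where $k$ counts the diamonds above that occurrence. Starting from length $n$, the occurrence is evaluated only at length $n+k$. If $\arity(R)-1-k>n-1$, it is false there, and we replace it by $\bot$.
\end{proof}

\subsection{The Standard Translation}

For $\bar x=x_1\dots x_n$ with $n\geq1$, the \textbf{standard translation} $\ST_{\bar x}$ commutes with $\top$, $\neg$ and $\land$. It sends $R$ to $R(\last_{\arity(R)}(\bar x))$ if $\arity(R)\leq n$ and to $\bot$ otherwise, and
\[
\ST_{\bar x}(\Diamond\psi):=\exists x_{n+1}\,\bigl(E(x_n,x_{n+1})\land\ST_{\bar xx_{n+1}}(\psi)\bigr).
\]

\begin{lemma}\label{lem:st}
For $s\in A^n$, we have $\A,s\models\psi$ iff $\A\models\ST_{\bar x}(\psi)[s]$.
\end{lemma}
\begin{proof}
Use induction on $\psi$, for all $n$ at once. Each clause of the translation restates the corresponding clause of the semantics.
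\end{proof}

\subsection{Bisimulation}

A \textbf{bisimulation} between $\A$ and $\B$ is a nonempty relation $Z\subseteq A^+\times B^+$ such that, whenever $sZt$, we have $|s|=|t|$ and:
\begin{description}
\item[(pred)] $\A,s\models R$ iff $\B,t\models R$, for each $R\in\bar\sigma$;
\item[(zig)] if $\last(s)\prec a$, then $sa\,Z\,tb$ for some $b$ with $\last(t)\prec b$;
\item[(zag)] if $\last(t)\prec b$, then $sa\,Z\,tb$ for some $a$ with $\last(s)\prec a$.
\end{description}
We write $(\A,s)\sim(\B,t)$ if some bisimulation relates $s$ to $t$. A first-order $\sigma$-formula $\phi(x_1,\dots,x_n)$ is \textbf{invariant under bisimulation} if it has the same truth value at any two valuations of length $n$ related by $\sim$.

\begin{lemma}\label{lem:inv}
If $(\A,s)\sim(\B,t)$, then $s$ and $t$ satisfy the same $\ppml$-formulas.
\end{lemma}
\begin{proof}
Use induction on the formula, for all pairs in a bisimulation $Z$ at once. Atoms are covered by (pred), and the Boolean cases are immediate. If $sZt$ and $a$ witnesses $\Diamond\psi$ at $s$, then (zig) gives a successor $b$ of $\last(t)$ with $sa\,Z\,tb$. By the induction hypothesis, $b$ witnesses $\Diamond\psi$ at $t$. The converse uses (zag).
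\end{proof}

\section{Unravellings and Quantifier Elimination}\label{sec:qe}

Throughout this section, fix a $\sigma$-structure $\A$ and an integer $n\geq1$.

\subsection{The Unravelling}

Each node of our tree, apart from the root, represents a whole valuation. The root serves as padding when a node has too few ancestors.

\begin{definition}\label{def:tree}
Let $T$ be the tree generated from an unlabelled root $\rt$ by the following rules.
\begin{itemize}
\item For each $s\in A^n$, the root has $\aleph_0$ children labelled $s$.
\item For each $a$ with $\last(s)\prec a$, a node labelled $s$ has $\aleph_0$ children labelled $sa$.
\end{itemize}
For $w\neq\rt$, let $\ell(w)$ be its label and $p(w)$ its parent, and set $p(\rt):=\rt$. For $w\in T$, $k\geq1$ and $\psi\in\ppml$, put
\[
h_k(w):=\bigl(p^{k-1}(w),\dots,p(w),w\bigr),\qquad
T_\psi:=\{v\in T\setminus\{\rt\}\mid\A,\ell(v)\models\psi\}.
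\]
The \textbf{unravelling} $\T$ is the $\sigma$-structure with domain $T$ and relations
\[
E^\T:=\{(p(w),w)\mid w\in T\},\qquad
R^\T:=\{h_{\arity(R)}(w)\mid w\in T_R\}\quad(R\in\bar\sigma).
\]
\end{definition}

\begin{lemma}\label{lem:tree}
If $w$ is a child of the root, then $(\A,\ell(w))\sim(\T,\rt\dots\rt w)$, with $n-1$ copies of $\rt$.
\end{lemma}
\begin{proof}
For every node $v\neq\rt$, relate $\ell(v)$ to $h_k(v)$, where $k=|\ell(v)|$. Since $h_n(w)=\rt\dots\rt w$, it suffices to check that this is a bisimulation.

Let $R\in\bar\sigma$ have arity $r$. If $r>k$, then $R$ fails on both sides. Otherwise $\last_r(h_k(v))=h_r(v)$, and this tuple lies in $R^\T$ iff $\A,\ell(v)\models R$. This proves (pred). The $E$-successors of $v$ are its children $u$, and $h_k(v)u=h_{k+1}(u)$ for each of them. Their labels are exactly the sequences $\ell(v)a$ with $\last(\ell(v))\prec a$. This proves (zig) and (zag).
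\end{proof}

\subsection{Quantifier Elimination}

Call a set $X\subseteq T$ \textbf{modal} if $X\setminus\{\rt\}=T_\psi$ for some $\psi\in\ppml$. Modal sets form a Boolean algebra containing $\{\rt\}$. They are also closed under taking images by $p$, since the second rule of Def.~\ref{def:tree} shows that
\[
X\setminus\{\rt\}=T_\psi\quad\text{implies}\quad p[X]\setminus\{\rt\}=T_{\Diamond\psi}.
\]
Let $\Lp$ be the first-order language with equality, the constant $\rt$, the function symbol $p$, and a unary predicate for each modal set $X$, written $t\in X$. We interpret it in $T$ only.

\begin{proposition}\label{prop:qe}
Every $\Lp$-formula is equivalent in $T$ to a quantifier-free $\Lp$-formula with no additional free variables.
\end{proposition}
\begin{proof}
Working from the inside out, it suffices to treat $\exists y\,\chi$ with $\chi$ quantifier-free. We use induction on the \textbf{height} of $y$ in $\chi$, that is, the largest $i$ such that the term $p^i(y)$ occurs in $\chi$ (or $0$ if $y$ does not occur).

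We first simplify $\chi$ without raising the height. An equation between $p^i(y)$ and $p^j(y)$ is true if $i=j$. If $i<j$, it is equivalent to $p^i(y)=\rt$, since $p$ moves every non-root node closer to the root. So we may assume that no equation has $y$ on both sides. Next, $\exists y\,\chi(y)$ is equivalent to $\chi(\rt)\lor\exists y\,(y\neq\rt\land\chi(y))$. Passing to disjunctive normal form and treating each disjunct separately, we may thus assume that $\chi$ is a conjunction of literals, one of which is $y\neq\rt$.

\smallskip
\noindent\textbf{Case 1: some conjunct is $y=t$ or $t=y$.} Then $y$ does not occur in $t$, and $\exists y\,\chi(y)$ is equivalent to $\chi(t)$.

\smallskip
\noindent\textbf{Case 2: there is no such conjunct.} Merge $y\neq\rt$ and all conjuncts of the forms $y\in Y$ and $y\notin Y$ into one condition $y\in X$, where $X$ is modal and $\rt\notin X$. Apart from inequalities $y\neq t$, the other conjuncts mention $y$ only inside $p(y)$. Hence $\chi$ takes the form
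\[
y\in X\land y\neq t_1\land\dots\land y\neq t_m\land\eta(p(y)),
\]
where $z$ is a fresh variable, $\eta(z)$ is quantifier-free, and $y$ occurs neither in $\eta(z)$ nor in the terms $t_i$. We claim that, for all values of the other variables,
\begin{equation}\label{eq:step}
\exists y\,\chi\IFF\exists z\,\bigl(z\in p[X]\land\eta(z)\bigr).
\end{equation}
From left to right, take $z=p(y)$. Conversely, suppose that $\eta(p(w))$ holds for some $w\in X$. As $w\neq\rt$, infinitely many nodes have the same parent and the same label as $w$. They all lie in $X$, because $X$ is modal. Any one of them that differs from the values of $t_1,\dots,t_m$ satisfies $\chi$. This proves the claim.

If $z$ does not occur in $\eta$, as is always the case at height $0$, then the right-hand side of~\eqref{eq:step} is equivalent to $\bot$ when $X$ is empty and to $\eta$ otherwise. If $z$ does occur, its height is one less than that of $y$, and the induction hypothesis applies.
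\end{proof}

\section{The Characterization Theorem}\label{sec:char}

We first find a modal equivalent on one structure at a time. A disjoint union then shows that one formula works for all structures.

\begin{proposition}\label{prop:one}
Let $n\geq1$ and let $\phi(x_1,\dots,x_n)$ be invariant under bisimulation. For every $\sigma$-structure $\A$ there is $\psi\in\ppml$ such that, for all $s\in A^n$, we have $\A\models\phi[s]$ iff $\A,s\models\psi$.
\end{proposition}
\begin{proof}
The relations of the unravelling $\T$ are definable in $\Lp$:
\begin{equation}\label{eq:atoms}
\begin{array}{rcl}
E(y_1,y_2)&\text{iff}&y_1=p(y_2),\\[1mm]
R(y_1,\dots,y_r)&\text{iff}&y_r\in T_R\land\bigwedge_{1\leq i<r}y_i=p(y_{i+1}).
\end{array}
\end{equation}
So, by Prop.~\ref{prop:qe}, $\phi(\rt,\dots,\rt,x)$ is equivalent in $T$ to a quantifier-free $\Lp$-formula $\chi(x)$.

Let $x$ range over the children of the root. Then $x\neq\rt$, while every other term of $\chi$ denotes $\rt$. Thus each atom of $\chi$ either has the form $x\in X$ or has a constant truth value. Since modal sets form a Boolean algebra, there is $\psi\in\ppml$ such that a child of the root satisfies $\chi$ iff it lies in $T_\psi$. Given $s\in A^n$, choose a child $w$ of the root labelled $s$. By Lemma~\ref{lem:tree} and the invariance of $\phi$,
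\[
\A\models\phi[s]\IFF\T\models\phi[\rt\dots\rt w]\IFF w\in T_\psi\IFF\A,s\models\psi.\qedhere
\]
\end{proof}

\begin{theorem}[Fervari, Figueira, Goren-Roig and Torres~\cite{FFGT}]\label{thm:main}
Let $n\geq1$ and let $\phi(\bar x)$ be a first-order $\sigma$-formula with free variables among $\bar x=x_1\dots x_n$. The following are equivalent:
\begin{enumerate}
\item $\phi$ is invariant under bisimulation.
\item $\models\phi(\bar x)\leftrightarrow\ST_{\bar x}(\psi)$ for some $\psi\in\ppml$ with $\debt(\psi)\leq n-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:st} and~\ref{lem:inv} give $2\Rightarrow1$. For $1\Rightarrow2$, by Lemmas~\ref{lem:debt} and~\ref{lem:st} it is enough to find a $\ppml$-formula that agrees with $\phi$ on all valuations of length $n$ in all structures.

Suppose there is none. For each $\psi\in\ppml$, choose a structure $\A_\psi$ and a valuation $s_\psi$ of length $n$ in it at which $\phi$ and $\psi$ disagree. Let $\A$ be the disjoint union of all the $\A_\psi$. Each $\A_\psi$ is an induced substructure of $\A$ that no $E$-edge leaves, so the identity on $A_\psi^+$ is a bisimulation between $\A_\psi$ and $\A$. By the invariance of $\phi$ and Lemma~\ref{lem:inv}, $\phi$ and $\psi$ still disagree at $s_\psi$ in $\A$. As this holds for every $\psi$, it contradicts Prop.~\ref{prop:one}.
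\end{proof}

The proof of the characterization is now complete. By counting the diamonds that it introduces, we also obtain for $\ppml$ the bound that Otto~\cite{Otto} proved, and showed to be optimal, for $\bml$.

\begin{corollary}\label{cor:depth}
If the formula $\phi$ of Thm.~\ref{thm:main} is invariant under bisimulation and has quantifier rank $q$, then $\psi$ can moreover be chosen of modal depth at most $2^q-1$.
\end{corollary}
\begin{proof}
Call a quantifier-free $\Lp$-formula \textbf{$(d,e)$-bounded} if each of its terms contains at most $d$ occurrences of $p$, and each of its modal sets is given by a formula of modal depth at most $e$. Apply the procedure of Prop.~\ref{prop:qe} to $\exists y\,\chi$, where $\chi$ is $(d,e)$-bounded. Each recursive call lowers the height and raises modal depth by at most one, and so each branch of the recursion raises modal depth by at most $d$. Terms grow only through a substitution for the quantified variable. Such a substitution ends its branch and leaves at most $2d$ occurrences of $p$ in each term. The result is therefore $(2d,e+d)$-bounded.

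The formulas in~\eqref{eq:atoms} are $(1,0)$-bounded. By induction, every $\sigma$-formula of quantifier rank at most $q$ is equivalent in $T$ to a $(2^q,2^q-1)$-bounded formula. Hence Prop.~\ref{prop:one} yields a formula of modal depth at most $2^q-1$, whatever $\A$ is. Now repeat the proof of Thm.~\ref{thm:main} with $\psi$ ranging over formulas of at most that depth.
\end{proof}

\section{Conclusions}\label{sec:final}

We have derived the characterization theorem for $\ppml$ from one tree and one rewriting rule, the equivalence~\eqref{eq:step}. The features that distinguish $\ppml$ from $\bml$ add little to the argument. Relations of higher arity reduce to the parent function and unary predicates, and the initial valuation is stored in a single node and padded with the root. When $n=1$ and all symbols of $\bar\sigma$ are unary, the same text proves van Benthem's original theorem.

The tree $T$ is infinite even when $\A$ is finite. The proof therefore needs invariance over infinite structures, as assumed in~\cite{FFGT}, and does not give a $\ppml$ version of Rosen's theorem for finite structures~\cite{Rosen}. A natural next step is to look for an equally direct elimination argument in that setting.

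\end{document}
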